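# Exact Least Squares Regression on Median Filter Roots: A Quasi-Polynomial Hierarchy under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonlinear filter can be replaced by the regression that returns the root signal (fixed point) nearest to an input of $N$ samples. Under absolute error this takes polynomial time for every fixed stack filter, because the output levels can be drawn from the input. This paper treats least squares. For every fixed stack filter with window in $[-w,w]$, we compute an alphabet containing all optimal levels, and an exact regression, in $2^{O(\log^w N)}$ operations. The main result shows that the power of the logarithm must grow linearly with $w$. It concerns the five-point median with offsets $0,\pm1,\pm w$, the cross-shaped median on images with $w$ rows. Let $k\ge2$, and let $w$ be at least an absolute constant times $k$. Then a single input can have $2^{\Omega(\log^kN)}$ optimal levels. Under the Exponential Time Hypothesis, exact regression cannot be performed in time $2^{o(\log^kN)}$, even on integer samples of $\log^kN$ bits, for which this bound is tight.

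## I. Introduction

Regression-based filtering maps an input $\mathbf y\in\mathbb R^N$ to a solution of

$$\textbf{minimize}:\ d(\mathbf y-\mathbf x)\qquad \textbf{subject to}:\ \mathbf x\in\Phi ,$$

where $\Phi$ is typically the root set of a nonlinear filter. The choices $d=\|\cdot\|_1$ and $d=\|\cdot\|_2^2$ give Least Absolute Error (LAE) and Least Squares (LS) regression.

Sidiropoulos and Bro [1] found a general method for LAE regression under constraints on the signs of successive differences. The levels can be taken from the $N$ input samples, and Dynamic Programming (DP) over this alphabet finishes the job. They remarked that LS has no comparable method, since its levels are averages and there are too many averages to try. They therefore treated their LS problems separately.

This leaves a basic question about regression-based filtering. Does LS have a general quantization theorem, and is it really harder than LAE? We answer both parts for constraints that compare samples up to a fixed distance $w$ apart. This class contains the root sets of all stack filters, including weighted medians, rank-order filters, and flat openings and closings.

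- An alphabet of size $2^{O(\log^wN)}$ always suffices, and it can be computed in that many operations (Theorem 1).
- For the five-point median and large $w$, the power $w$ is optimal up to a constant factor (Theorem 2). For alphabets that contain all optimal levels, this is unconditional. For the running time of arbitrary algorithms, it assumes the Exponential Time Hypothesis (ETH).

Under ETH, a standard image filter thus yields an LS problem of complexity $2^{\Theta(\log^kN)}$ for every integer $k\ge2$, by suitable choice of the image height and the precision of the data. The LAE version of each of these problems is polynomial. The lower bounds concern exact solutions of worst-case inputs.

### A. Organization

Section II proves the quantization theorem. Section III reviews earlier work and states the main result. Section IV shows how a few real levels can replace a large discrete memory, and Section V realizes this construction with median roots. Section VI completes the proof, and Section VII concludes.

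## II. A General Quantization Result for a Class of LS Regressions

The *skeleton of span $w$* of $\mathbf x$ is the word whose $n$-th letter is

$$\big(\operatorname{sgn}(x(n)-x(n-i))\big)_{1\le i\le\min(w,n-1)} .$$

For $w=1$ this is the sign skeleton of [1], [2].

*Definition 1:* A *sign constraint of span $w$* is a nonempty closed set $\Phi\subset\mathbb R^N$ consisting of the signals whose skeletons are accepted by a given automaton with $N^{O(1)}$ states. The automaton may be nondeterministic, and its transitions may depend on $n$.

In this section $w$ is fixed. Given a finite alphabet $\mathcal A$, regression over $\Phi\cap\mathcal A^N$ is a shortest path problem in a trellis. A node at time $n$ records the state of the automaton and the last $\min(w,n)$ symbols. An edge appends one symbol and pays its error. DP solves this problem in $(N|\mathcal A|)^{O(1)}$ operations.

Join two positions if they are at most $w$ apart and $\mathbf x$ has the same value at both. The connected components are the *blocks* of $\mathbf x$. For $w>1$, blocks can interleave. The first lemma repeats an argument of [1], [2].

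*Lemma 1:* In an LS solution, the level of each block is the mean of $\mathbf y$ over that block.

*Proof:* A small change in the level of one block leaves the skeleton unchanged. The derivative of the error with respect to that level must therefore vanish. ∎

The second lemma is a form of the known bounds for parametric shortest paths; see [3] for one parameter and [4] for several. We include a proof.

*Lemma 2:* Consider a trellis with $N$ stages, $V\ge N$ nodes and no parallel edges. Let its edge lengths be affine functions of a parameter in $\mathbb R^d$, with $d$ fixed. In $V^{O(\log N)}$ operations one can list a set of paths that contains a shortest path for every parameter value and every pair of nodes joined by a path.

*Proof:* For a given parameter value, use repeated doubling. After round $i$, a table holds a shortest path for each joined pair of nodes at most $2^i$ stages apart. The next table is obtained by choosing the best intermediate node for each pair, with ties broken in a fixed order.

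Given the current table, the next one is determined by the signs of at most $V^4$ affine functions. In fixed dimension, the realizable sign vectors of a family of affine functions are polynomially many and can be listed in polynomial time [5]. Branch on all of them, in each of the $\lceil\log_2N\rceil$ rounds. ∎

*Theorem 1:* Let $\Phi$ be a sign constraint of fixed span $w$. Given $\mathbf y$, one can compute in $2^{O(\log^wN)}$ arithmetic operations an alphabet $\mathcal A$ such that every LS solution lies in $\mathcal A^N$. An LS solution can be found within the same bound.

*Proof:* Say that a block $B'$ *encloses* $B$ if $\min B'<\min B$ and $\max B<\max B'$. The *depth* of $B$ is the number of blocks enclosing it.

If $n\in B$, each enclosing block has an element in $[n+1,n+w-1]$. The depth is therefore at most $w-1$. If it equals $w-1$, then $B$ is an arithmetic progression with difference $w$. Let $\mathcal A_1$ consist of the at most $N^2$ means of $\mathbf y$ over such progressions.

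We construct $\mathcal A_j$ so that it contains the level of every block of depth at least $w-j$, in every solution. By Lemma 1, $\mathcal A_1$ has this property.

Given $\mathcal A_j$, adjoin formal symbols $u_1,\dots,u_{2w+1}$. Consider each of the $(|\mathcal A_j|+1)^{O(1)}$ total orders of the enlarged alphabet that extend the order of $\mathcal A_j$. Such an order determines a trellis whose edge lengths are affine in the quantities $u_i,u_i^2$. Apply Lemma 2, treating these quantities as independent parameters. A listed path from time $s\ge1$ to time $t'$ assigns symbols to the positions $s,\dots,t'$. Take the block of this string that contains $s$, and record the mean of $\mathbf y$ over it. Let $\mathcal A_{j+1}$ consist of $\mathcal A_j$ and all recorded means.

To verify the construction, let $\mathbf x$ be a solution, and let $B$ be a block of level $\mu$ and depth at least $w-j-1$. Put $s=\min B$, $t=\max B$, and

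$$J=\big([s-w,s-1]\cup[t+1,t+w]\big)\cap[1,N].$$

Any other block meeting $[s,t]$ either meets $J$ or is enclosed by $B$. In the latter case its depth is at least $w-j$, so its level is in $\mathcal A_j$. Hence $\mathbf x$ takes at most $2w+1$ values outside $\mathcal A_j$ on $J\cup[s,t]$. Assign these values to the formal symbols, giving any unused symbols further distinct values outside $\mathcal A_j$.

Now $\mathbf x$, with an accepting run of the automaton, defines a path in one of our trellises from time $s$ to time $\min(t+w,N)$. Replace this path by a listed shortest path with the same ends. The resulting signal $\mathbf x'$ is feasible and no worse than $\mathbf x$, so it is a solution. It differs from $\mathbf x$ only in $[s+1,t]$.

We have $x'(s)=\mu$, and $\mu$ does not occur on $J$. The block of $\mathbf x'$ containing $s$ therefore lies in $[s,t]$, and it is the block whose mean was recorded. Lemma 1 gives $\mu\in\mathcal A_{j+1}$.

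Each step takes $(N|\mathcal A_j|)^{O(\log N)}$ operations, so $\log|\mathcal A_j|=O(\log^jN)$. Take $\mathcal A=\mathcal A_w$ and run DP. ∎

For rational data all the levels are subset means, so the bit complexity is larger only by a polynomial in the input length.

## III. Regression on the Roots of the Five-Point Median

### A. Background on Stack Filters

The output of a stack filter [6] is a fixed expression in minima and maxima of the samples in a sliding window. Suppose the window lies in $[-w,w]$. We call $\mathbf x$ a *root* if the output at $n$ equals $x(n)$ whenever $w<n\le N-w$. This condition is closed, and it depends only on the signs of $x(n+i)-x(n)$ for $|i|\le w$. An automaton that remembers $w$ letters can check it, so Theorem 1 applies.

For $w\ge2$, let $\mathcal R_w^N$ be the root set of the five-point median

$$\operatorname{med}\big(x(n-w),\,x(n-1),\,x(n),\,x(n+1),\,x(n+w)\big).$$

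If an image with $w$ rows is scanned by columns, this is the usual cross-shaped median, apart from the treatment of the border. All results below also hold when the root condition is imposed only at interior pixels.

### B. Previous Approaches

- Restrepo and Bovik [2] studied locally monotonic regression and gave exponential algorithms. Sidiropoulos [7] solved its finite-alphabet version by DP. The paper [1] added LAE quantization and exact LS algorithms for piecewise monotonic and runlength constraints. Hocking *et al.* [8] gave exact real-valued DP for inequalities between adjacent segments. All these constraints compare adjacent samples only, so their blocks are intervals.
- Carstensen [9] showed that a shortest path with one parameter can change $N^{\Omega(\log N)}$ times. Mulmuley and Shah [10] simplified the construction, and Gajjar and Radhakrishnan [11] made it planar. These results count paths and do not bound sequential running time.

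Section IV-B borrows from [10], [11] the idea of a three-copy recursion whose costs depend on a starting offset. Its reuse of one register, by adding a number and later subtracting it, also resembles the method of Ben-Or and Cleve [12]. Here the recursion is arranged to produce an exact square. This lets us apply it to its own memory, gaining another power of $\log N$ each time.

### C. LAE versus LS Regression

The LAE argument of [1] extends to any fixed span.

*Proposition 1:* Under a sign constraint of fixed span, some LAE solution uses only values of $\mathbf y$. It can be found in polynomial time.

*Proof:* Suppose a solution uses a value $\mu$ that does not occur in $\mathbf y$. Move all coordinates equal to $\mu$ together. Until $\mu$ meets another value of $\mathbf x$ or $\mathbf y$, the skeleton is unchanged and the error is affine in $\mu$, hence constant by optimality. Since $\Phi$ is closed, we may move until such a meeting occurs. Repeating removes all such values. DP over the values of $\mathbf y$ thus finds a solution. ∎

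ETH [13] asserts that, for some $\epsilon>0$, no deterministic algorithm decides 3-SAT on $n$ variables in time $O(2^{\epsilon n})$. Our main result is the following.

*Theorem 2:* There is an absolute constant $c_*$ such that the following hold for all fixed integers $k\ge2$ and $w\ge c_*k$.

(a) Under ETH, no deterministic algorithm performs exact LS regression on $\mathcal R_w^N$ in time $2^{o(\log^kN)}$, even if the samples are integers of at most $\log^kN$ bits. For such samples, time $2^{O(\log^kN)}$ suffices.

(b) Unconditionally, for infinitely many $N$ there is a $\mathbf y\in\mathbb R^N$ whose LS solutions take $2^{\Omega(\log^kN)}$ different values at a single position.

## IV. Replacing Discrete Memory by Real Levels

### A. Programs with Accumulators

By Lemma 1, a block of $K$ samples with sum $S$ contributes $-S^2/K$ to $\|\mathbf y-\mathbf x\|_2^2-\|\mathbf y\|_2^2$. A long block therefore acts as an accumulator whose square is subtracted from the cost. The following model isolates this feature.

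*Definition 2:* A *program* is a list of instructions involving Boolean variables $z\in\{0,1\}$ and accumulators $v$. An instruction has one of three forms, where $c$ is an integer:

- a clause with one, two or three literals;
- add $cz$ to the cost;
- add $cz$ to $v$.

An assignment is *feasible* if it satisfies the clauses. Its objective is the integer

$$F=\text{cost}-\sum_vS_v^2,$$

where $S_v$ is the total added to $v$. A feasible assignment is *good* if $F\le0$.

The *length* of a program is its number of instructions, and its *weight* is $1+\sum|c|$. A variable or accumulator is *live* from its first occurrence to its last. The program has *width* $(m,r)$ if at most $m$ variables and $r$ accumulators are live at any instruction. We call $m$ the Boolean width.

A program $P'$ *simulates* $P$ if it contains the accumulators of $P$, and the good assignments of the two programs give the same set of vectors $\big(F,(S_v)_{v\in P}\big)$. This relation is transitive.

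### B. Squaring a Long Number with a Short Register

Fix integers $p\ge q\ge2$. Put $D=2^p$, $U=4^p$, and $\delta_i=(32U)^{q-i}$ for $0\le i\le q$.

A *walk of order $0$* is a single integer $b\in[0,U)$. A *walk of order $i$* is a concatenation $W=W_1W_2W_3$ of walks of order $i-1$, with

$$\operatorname{start}(W_2)=\operatorname{end}(W_1)+j,\qquad \operatorname{start}(W_3)=\operatorname{end}(W_2)-j',\qquad 0\le j,j'<D .$$

Every walk of order $0$ is *regular*, with *code* $0$. A walk of order $i$ is regular if its three parts are regular with a common code $\gamma'$, and $j=j'$. Its code is then $\gamma'+j\delta_i$.

A regular walk of order $i$ ends where it starts, and its code is a multiple of $\delta_i$. The codes of order $q$ are the $D^q$ distinct numbers $\sum_i j_i\delta_i$ with digits $0\le j_i<D$. Each of them occurs for a walk starting at $0$, since $q(D-1)<U$.

For real $\lambda,\theta$, define $E_0(b;\lambda,\theta)=(\lambda+\theta b)^2$ and

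$$E_i(W;\lambda,\theta)=\tfrac14E_{i-1}(W_1;\lambda,\theta')+\tfrac12E_{i-1}(W_2;\lambda,\theta'')+\tfrac14E_{i-1}(W_3;\lambda,\theta')-\tfrac18(g^2+g'^2).\tag{1}$$

Here $\theta'=2\theta+2\delta_i$, $\theta''=-2\delta_i$, and

$$g=\theta'\operatorname{end}(W_1)-\theta''\operatorname{start}(W_2),\qquad g'=\theta'\operatorname{start}(W_3)-\theta''\operatorname{end}(W_2).$$

*Lemma 3:* Let $W$ have order $i$, and let $|\theta|\le\delta_i/2$. If $W$ is regular, with start $b$ and code $\gamma$, then

$$E_i(W;\lambda,\theta)=(\lambda+\theta b-\gamma)^2 .$$

Otherwise $E_i(W;\lambda,\theta)\ge\delta_i^2/16$ for every $\lambda$.

*Proof:* The case $i=0$ is the definition. For $i\ge1$, write $\delta=\delta_i$. We have $|\theta'|\le3\delta$ and $|\theta''|=2\delta$, so the induction hypothesis applies to the three parts. In particular, the first three terms of (1) are nonnegative.

Also $|g|,|g'|\le5U\delta$, so the subtracted term is less than $7U^2\delta^2$. The required lower bound therefore holds whenever the first three terms sum to at least

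$$\delta_{i-1}^2/64=16U^2\delta^2.\tag{2}$$

By induction, this happens if some part is irregular.

Suppose the parts are regular, with codes $\gamma_1,\gamma_2,\gamma_3$. Their starts are $b$, $b+j$ and $b+j-j'$. Put

$$e_1=\lambda+\theta'b-\gamma_1,\qquad e_2=\lambda+\theta''(b+j)-\gamma_2,\qquad e_3=\lambda+\theta'(b+j-j')-\gamma_3 .$$

The first three terms of (1) sum to $\frac14(e_1^2+e_2^2)+\frac14(e_3^2+e_2^2)$. If $\gamma_1\ne\gamma_2$, then

$$|e_1-e_2|=|g-\gamma_1+\gamma_2|\ge\delta_{i-1}-5U\delta\ge\delta_{i-1}/2 .$$

Hence $\frac14(e_1^2+e_2^2)\ge\delta_{i-1}^2/32$, which exceeds (2). The case $\gamma_3\ne\gamma_2$ is the same.

Finally, suppose all three codes equal $\gamma'$. Then $g=e_1-e_2$ and $g'=e_3-e_2$. With $e=\lambda+\theta b-\gamma'-j\delta$, equation (1) becomes

$$E_i=\tfrac18(e_1+e_2)^2+\tfrac18(e_3+e_2)^2=\tfrac12e^2+\tfrac12\big(e+(\theta+\delta)(j-j')\big)^2 .$$

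This equals $e^2$ if $j=j'$. Otherwise it is at least $(\theta+\delta)^2/4\ge\delta^2/16$. ∎

### C. Reading One Bit of a Stored Word

*Definition 3:* A family of *readers* for $m$-bit words consists of an injection $\chi:\{0,1\}^m\to\mathbb Z$ and one program for each $i=1,\dots,m$. The $i$-th program has one accumulator and a distinguished output variable $o$. Its cost $a$ and accumulator total $X$ satisfy:

1. $a\ge X^2$ for every feasible assignment.
2. The pairs $(X,o)$ given by feasible assignments with $a=X^2$ are exactly the pairs $(\chi(\sigma),\sigma_i)$, for $\sigma\in\{0,1\}^m$.

*Lemma 4:* Readers with the following parameters can be constructed in time polynomial in the stated length bounds.

(a) For any $m$: Boolean width $O(1)$, length $O(2^m)$, and weight $2^{O(m)}$.

(b) For $m=pq$ with $p\ge q\ge2$: Boolean width $O(p)$, length $O(3^qp^2)$, and weight $2^{O(pq)}$.

*Proof:* Any two-input gate can be described by a bounded number of clauses with at most three literals.

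(a) Let $\chi$ be the binary value of a word. Impose $0=f_0\le f_1\le\dots\le f_{2^m}=1$ and $z_c=f_{c+1}\wedge\neg f_c$, so that exactly one $z_c$ is true. Add $c^2z_c$ to the cost and $cz_c$ to the accumulator. Require that $z_c=1$ force $o$ to equal the $i$-th bit of $c$. Listing the instructions in order of $c$ gives bounded width.

(b) Write a walk of order $q$ as $(b_1,\dots,b_{3^q})$. Unrolling (1) gives

$$E_q(W;\lambda,0)=\sum_t\omega_t(\lambda+\theta_tb_t)^2-\sum_t\omega_t'(\phi_tb_t-\psi_tb_{t+1})^2 .$$

The coefficients do not depend on $W$. The numbers $\theta_t,\phi_t,\psi_t$ are integers of magnitude at most $\delta_0$. The numbers $\omega_t,\omega'_t$ lie in $[0,1]$, the $\omega_t$ sum to $1$, and $4^q\omega_t$ and $2\cdot4^q\omega'_t$ are integers. Consequently

$$16^qE_q(W;\lambda,0)=(4^q\lambda)^2-2(4^q\lambda)X+a ,$$

where $X$ is an integer combination of the $b_t$, and $a$ is an integer combination of the products $b_t^2$ and $b_tb_{t+1}$. All coefficients have $O(pq)$ bits.

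Minimize over $\lambda$ and apply Lemma 3. This shows that $a\ge X^2$, with equality exactly for regular walks. For a regular walk, $X$ is $4^q$ times the code. Split a word $\sigma$ into $q$ digits $j_1,\dots,j_q$ of $p$ bits each, and set $\chi(\sigma)=4^q\sum_lj_l\delta_l$.

The program has variables for the bits of every $b_t$ and of every step size. The direction of each step is fixed in advance, and adder circuits enforce the steps. The form $X$ is linear in these bits. Each product of two bits in $a$ is computed by a fresh AND gate and charged to the cost immediately. Proceeding in order of $t$ keeps $O(p)$ variables live, and each step takes $O(p^2)$ instructions.

In a regular walk, $j_l$ is the rising step between the first two parts of the first subwalk of order $l$. Take as $o$ the appropriate bit of the appropriate such step. ∎

### D. Reducing the Width

*Lemma 5:* Let $P$ have length $L$, weight $C$ and width $(m,r)$. Suppose we have readers for $m$-bit words with length at most $L_0$, weight at most $C_0$ and Boolean width $m_0$. Then one can construct, in polynomial time, a program $P'$ that simulates $P$ and has

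$$\text{width }(m_0+3,\ r+2),\qquad\text{length }O(LmL_0),\qquad\text{weight }O(Lm^2C^2C_0).$$

*Proof:* Lifetimes are intervals, so we can assign the variables of $P$ to $m$ slots in such a way that variables sharing a slot have disjoint lifetimes. For each instruction $t$, introduce an accumulator $v_t$ to represent the contents of all slots at that instruction. To *read slot $i$ of $v_t$* means to run a copy of the $i$-th reader, with fresh variables and with $v_t$ as its accumulator.

The program $P'$ has one phase for each $t$, consisting of two steps.

1. For each variable live at both $t-1$ and $t$ in turn, read its slot in $v_{t-1}$ and in $v_t$. Require the two outputs to agree.
2. Read from $v_t$ the slots of the variables in instruction $t$. Execute that instruction on the outputs.

Let $R_t\le2m+3$ be the total number of reads of $v_t$, and put $M=2C$. In every read of $v_t$, multiply the accumulator coefficients by $M$ and the cost coefficients by $M^2R_t$. Only $v_{t-1}$ and $v_t$ among the new accumulators are live in phase $t$. The stated bounds follow.

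Let $(a_h,X_h)$ be the unscaled totals of the reads of $v_t$. Their joint contribution to the objective is

$$M^2\Big(R_t\sum_ha_h-\Big(\sum_hX_h\Big)^2\Big)=M^2\Big(R_t\sum_h(a_h-X_h^2)+\sum_{h<h'}(X_h-X_{h'})^2\Big).\tag{3}$$

For a feasible assignment this is a nonnegative integer multiple of $M^2$. The original instructions contribute at least $-C-C^2>-M^2$, whatever the outputs are. In a good assignment of $P'$, therefore, (3) vanishes for every $t$.

Since $\chi$ is injective, all reads of $v_t$ then return bits of one word $\sigma^t$. Step 1 makes the slot of each original variable constant throughout its lifetime. We obtain a feasible assignment of $P$ with the same objective and the same original accumulator totals.

Conversely, take a good assignment of $P$. Form $\sigma^t$ from the variables live at $t$, filling unused slots arbitrarily. Run every read of $v_t$ with $a=X^2$ and $X=\chi(\sigma^t)$. All clauses hold, and (3) vanishes. ∎

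*Proposition 2:* There is an absolute constant $m_*$ with the following property. Fix $k\ge2$, and regard a 3-CNF formula with at most $q^k$ variables, $q\ge2$, and no repeated clauses as a program. In time $2^{O(q)}$ one can construct a program that simulates it and has width $(m_*,2k)$, length $2^{O(q)}$ and weight $2^{O(q^k)}$.

*Proof:* The formula $P_0$ has width $(q^k,0)$ and length $O(q^{3k})$. Suppose $P_j$ has width $(\alpha_jq^{k-j},2j)$, where $j\le k-2$ and $\alpha_j$ is a positive integer independent of $q$. Apply Lemma 5 with the readers of Lemma 4(b), taking $p=\alpha_jq^{k-j-1}\ge q$. This gives $P_{j+1}$ of width $(\alpha_{j+1}q^{k-j-1},2j+2)$.

The program $P_{k-1}$ has Boolean width $O(q)$. One more application, with the readers of Lemma 4(a), reduces the Boolean width to an absolute constant. Each of the $k$ steps multiplies the length by $2^{O(q)}$ and keeps the logarithm of the weight $O(q^k)$. ∎

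## V. Realizing Programs by Median Roots

Constants in this section are absolute, and $\|\cdot\|$ is the Euclidean norm.

*Proposition 3:* There is a constant $c_0$ with the following property. Let a program have length $L$, weight $C$ and width $(m,r)$. Let $w\ge c_0(m+r)$ and $N\ge c_0wL$. Then there are $\mathbf y\in\mathbb R^N$ and an integer $\Theta\ge0$, of magnitude $(CN)^{O(1)}$, such that:

(i) Every feasible assignment gives a root $\mathbf x\in\mathcal R_w^N$ with $\|\mathbf x-\mathbf y\|^2=\Theta+F$. For each accumulator $v$, the value of this root at a fixed position is a strictly increasing function of $S_v$.

(ii) For every root with $\|\mathbf x-\mathbf y\|^2\le\Theta+1$, some feasible assignment has $\Theta+F\le\|\mathbf x-\mathbf y\|^2$.

One can compute $\Theta$, and $\mathbf y$ to $\beta$ binary places, in time polynomial in $N$, $\log C$ and $\beta$.

The proof occupies the rest of the section.

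### A. A Planar Formula

Draw the program on a board with $O(m+r)$ rows, giving each instruction a bounded number of columns of its own. Each accumulator is a horizontal *wire* and each variable is a horizontal *line*, extending over its lifetime. Rows are reused. Draw the instructions as follows.

- For a clause, run branches from the lines of its variables to a clause vertex in a spare row.
- For "add $cz$ to $v$", run a vertical branch from $z$ that ends just after crossing the wire of $v$.
- For "add $cz$ to the cost", draw a short branch from $z$.

Put a copy of the variable at each end and branch point of a line, between successive crossings, and at bounded intervals elsewhere. A clause uses the copies at the ends of its branches. Make consecutive copies $z_1,z_2$ equal by the clauses $(\neg z_1\vee z_2)$ and $(z_1\vee\neg z_2)$, except at crossings.

Where two lines cross, use Lichtenstein's crossover [14]. This is a fixed planar formula, with at most three literals per clause and with variables $z_1,z_1',z_2,z_2'$ in that order on its outer face. An assignment of these four extends to a satisfying assignment exactly when $z_1=z_2$ and $z_1'=z_2'$.

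Where a line crosses a wire between copies $z_1,z_2$, place two new variables $u,u'$ on the wire. Use the clauses

$$(\neg z_1\vee u),\ (z_1\vee u')\quad\text{on one side},\qquad(\neg u\vee z_2),\ (\neg u'\vee\neg z_2)\quad\text{on the other}.$$

They hold exactly when $z_1=u=z_2=1-u'$.

Next consider the variables that are not on wires. Replace each one having three or more occurrences by a small cycle of implications, with one copy per occurrence. Each now has at most three occurrences, and at most two of either sign. Its occurrences of one sign are thus consecutive around it. Give it a short *private wire* separating the two signs.

The resulting formula is drawn in the plane without crossings, and its satisfying assignments project onto the feasible assignments of the program. Every variable lies on exactly one wire. At most two positive occurrences leave it on one side of the wire, and at most two negative occurrences on the other.

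### B. From the Formula to Pixels

Form a plane graph $G$ as follows. Replace each variable by a four-cycle, called a *diamond*. Two opposite vertices, the left and right *hubs*, lie on the wire. The other two are the *true* and *false side vertices*. Each positive occurrence becomes an edge from the true side vertex to the clause vertex, and each negative occurrence an edge from the false side vertex. These edges are *connectors*. The remaining pieces of the wires are edges called *trunks*.

Attach a small triangle, called an *anchor*, at each end of each wire. Join each clause vertex to its own anchor by an edge called a *stem*. Clause vertices are also called hubs. All degrees in $G$ lie between $2$ and $4$.

Each square of the board contains a piece of $G$ of bounded size, and each edge other than a trunk meets a bounded number of squares. There are finitely many such pieces up to homeomorphism. Since degrees are at most $4$, all of them can be drawn along a grid of one fixed mesh, with matching boundary points.

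Magnify this drawing by a large even constant $\Lambda$. Diamond edges and connectors now have even lengths $O(\Lambda)$. Each passes through an otherwise empty square of side proportional to $\Lambda$. A zigzag in that square can add any even length up to a constant times $\Lambda^2$, so we can make all these lengths equal. Finally, magnify by $3$ and leave a margin.

We obtain a subdivision $\Gamma$ of $G$, occupying $O(m+r)$ rows and $O(L)$ columns of pixels. It fits in our signal, read as an image with $w$ rows. Every diamond edge and connector has the same constant number $\ell$ of interior pixels. The last magnification ensures that $\Gamma$ is an induced subgraph of the grid, and that every pixel outside $\Gamma$ has at least two neighbors outside $\Gamma$.

A pixel is fixed by the median exactly when at least two of its neighbors are no smaller and at least two are no larger. Suppose a root is smaller at every pixel outside $\Gamma$ than at every pixel of $\Gamma$. Then each interior pixel of an edge is at most both of its neighbors in $\Gamma$, and each vertex is at most two of its neighbors in $\Gamma$. This gives:

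*Property 1:* The signal is constant on the interior of each edge. At each vertex it equals the maximum over the incident edges, and this maximum is attained at least twice.

Conversely, a signal that has Property 1 on $\Gamma$ and a smaller constant value outside $\Gamma$ is a root.

### C. The Input Signal

Each hub $h$ has a collection of *arms*.

- For a clause hub, they are the interiors of its connectors.
- For a right hub, they are the interiors of its two diamond edges.
- For a left hub, they are the interiors of its two diamond edges, each together with the side vertex at its end.

All arms are disjoint, and the arms of $h$ have a common size $\ell_h\in\{\ell,\ell+1\}$. Put $\nu_h=3$ for clause hubs and $\nu_h=4$ for the others. Let $H$ be a sufficiently large integer constant times $C^2N^2$. Define $\mathbf y_0$ by the following table.

| Pixels | Value of $\mathbf y_0$ |
|---|---|
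| hub $h$ | $(\nu_h+2\ell_h)H$ |
| arms of $h$ | $(\nu_h-2)H$ |
| interiors of stems | $3H$ |
| interiors of trunks | $4H$ |
| anchors | $5H$ |
| outside $\Gamma$ | $-H^2$ |

Put $\Theta=H^2\sum_h4\ell_h(\ell_h+1)=O(H^2N)$.

A *side* of a diamond consists of a side vertex and the interiors of its two diamond edges. It has $\kappa=2\ell+1$ pixels. For a wire $\omega$, let $K_\omega$ count its trunk interiors, its hubs and one side of each of its diamonds, in pixels.

The input is $\mathbf y=\mathbf y_0+\boldsymbol\eta$, where $\boldsymbol\eta$ equals a constant $\eta_z$ on the true side of each variable $z$ and vanishes elsewhere. We choose these constants one instruction at a time.

For "add $cz$ to $v$", let $u$ be the variable equal to $z$ where the branch crosses the wire of $v$. Let $z'$ be the copy at the end of the branch, and let $K$ be the count $K_\omega$ of its private wire. Set $\eta_u=c\sqrt{K_v}/\kappa$, and choose $\eta_{z'}$ so that

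$$\kappa\eta_u^2+(\kappa-\kappa^2/K)\,\eta_{z'}^2-4\kappa H(\eta_u+\eta_{z'})=0 .\tag{4}$$

For "add $cz$ to the cost", use the same equation with $\eta_u=0$ and with $c$ on the right. All other constants are zero.

At $\eta_{z'}=-\eta_u\mp1$, the left side of (4) is $\pm4\kappa H+O(C^2N)$. Between these points its derivative is less than $-1$. A solution therefore exists in that interval and can be approximated by bisection. We have $\|\boldsymbol\eta\|\le2CN$.

### D. The Fit of a Root

Let $\mathbf x$ be a root with $\|\mathbf x-\mathbf y\|^2\le\Theta+1$. Every pixel is within $O(H\sqrt N)$ of its input value. Pixels outside $\Gamma$ are therefore smaller than those in $\Gamma$, and Property 1 holds.

Exactly one edge at a hub $h$ does not belong to one of its arms. By Property 1, $h$ has an arm on which $\mathbf x\ge x(h)$. Select one such arm $A_h$ for each hub. Define the *nominal signal* $\mathbf x_0$ to equal $\nu_hH$ on $\{h\}\cup A_h$, and $\mathbf y_0$ elsewhere. With $\boldsymbol\xi=\mathbf x-\mathbf x_0$, expansion gives

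$$\|\mathbf x-\mathbf y_0\|^2=\Theta+\|\boldsymbol\xi\|^2+4H\sum_h\sum_{n\in A_h}\big(x(n)-x(h)\big).\tag{5}$$

The double sum is nonnegative, and $\|\mathbf x-\mathbf y_0\|\le\sqrt\Theta+1+2CN$. Hence

$$\|\boldsymbol\xi\|^2=O(HCN^{3/2}+C^2N^2)<H^2/4 .$$

Nominal values on $\Gamma$ are multiples of $H$. Thus, of two pixels of $\Gamma$ with different nominal values, the one with the larger nominal value is larger in $\mathbf x$.

Consider a side vertex. Its nominal value is $2H$ or $4H$, while connectors have nominal value $H$ or $3H$. The two edges that equal it in Property 1 must be its diamond edges. So $\mathbf x$ is constant on each side, and the two hubs of a diamond select the same side. Call a variable true if its true side is selected.

A selected connector has nominal value $3H$, so it cannot end at a side vertex of nominal value $2H$. Every clause therefore has a true literal, and we have a feasible assignment of the program.

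At a diamond hub the unselected arm is smaller than the hub, so the trunk and the selected arm both equal the hub. It follows that $\boldsymbol\xi$ has one value $\lambda_\omega$ on all $K_\omega$ pixels of wire $\omega$ with nominal value $4H$. A selected connector also equals its hub. The double sum in (5) thus vanishes, and adding the perturbation gives

$$\|\mathbf x-\mathbf y\|^2=\Theta+\|\boldsymbol\xi-\boldsymbol\eta\|^2-4\kappa H\sum_z\eta_zz .\tag{6}$$

The $K_\omega$ pixels of wire $\omega$ contribute

$$K_\omega\lambda_\omega^2-2\kappa\lambda_\omega\sum_{z\in\omega}\eta_zz+\kappa\sum_{z\in\omega}\eta_z^2z$$

to $\|\boldsymbol\xi-\boldsymbol\eta\|^2$. This is least at

$$\lambda_\omega=\frac{\kappa}{K_\omega}\sum_{z\in\omega}\eta_zz .\tag{7}$$

Dropping the contributions of all other pixels, we obtain

$$\|\mathbf x-\mathbf y\|^2-\Theta\ \ge\ \kappa\sum_z(\eta_z^2-4H\eta_z)z-\sum_\omega\frac{\kappa^2}{K_\omega}\Big(\sum_{z\in\omega}\eta_zz\Big)^2 .\tag{8}$$

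The wire of accumulator $v$ contributes $-S_v^2$ through the last sum. Group the remaining terms by instruction, using $u=z'=z$ and $z^2=z$. By (4) and its variant, they add up to the cost of the program. The right side of (8) is therefore $F$, which proves (ii).

For (i), extend a feasible assignment to the planar formula. Select the corresponding side of each diamond and one true literal in each clause, and form $\mathbf x_0$. Define $\boldsymbol\xi$ by (7) on the pixels of nominal value $4H$, and put $\boldsymbol\xi=\boldsymbol\eta$ elsewhere. Every entry of $\boldsymbol\xi$ has magnitude at most $2CN<H/2$. The signal $\mathbf x_0+\boldsymbol\xi$ has Property 1 and equals $-H^2$ outside $\Gamma$, so it is a root. It satisfies (6) and attains equality in (8). On a trunk of accumulator $v$ its value is $4H+S_v/\sqrt{K_v}$. This proves Proposition 3. ∎

## VI. Complexity of LS Regression on Median Roots

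*Proof of Theorem 2:* Take $c_*=c_0(m_*+2)$, so that $w\ge c_0(m_*+2k)$.

(a) Given a 3-CNF formula on $n\ge2$ variables, put $q=\lceil n^{1/k}\rceil$. Apply Propositions 2 and 3 with $N=2^{Aq}$, where $A$ is a large integer depending only on $k$ and $w$. The squared distance from $\mathbf y$ to $\mathcal R_w^N$ is at most $\Theta$ if the formula is satisfiable. Otherwise every feasible assignment of the program has $F\ge1$, and the squared distance is at least $\Theta+1$.

The root set is a cone. Multiply $\mathbf y$ by $\lceil8\sqrt{N(\Theta+1)}\,\rceil$, so that the distances in the two cases are separated by at least $4\sqrt N$. Replace each sample by an integer within distance $1$. This changes the distance by at most $\sqrt N$, so a rational threshold still separates the cases.

The samples have $O(q^k+Aq)$ bits, with a constant independent of $A$. Since $k\ge2$, this is at most $(Aq)^k=\log_2^kN$ for large $A$. The reduction takes time $2^{O(q)}=2^{o(n)}$. A regression algorithm running in time $2^{o(\log^kN)}$ would thus decide 3-SAT in time $2^{o(n)}$, contrary to ETH.

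For the upper bound, the subset means of $\beta$-bit integers lie among the $O(N^22^\beta)$ fractions in $[-2^\beta,2^\beta]$ with denominator at most $N$. By Lemma 1, DP over these fractions is exact. With $\beta=\log^kN$ it takes time $2^{O(\log^kN)}$.

(b) Run the construction of Proposition 2 on a single unit clause, regarded as a program of width $(q^k,0)$. In the first application of Lemma 5, all slots but one may be filled arbitrarily. The good assignments of $P_1$ all have $F=0$, and they give $2^{q^k-1}$ different totals to its new accumulator. The final program simulates $P_1$, so it has the same properties.

Apply Proposition 3 with $N=2^{Aq}$, without rounding. Part (i) gives $2^{q^k-1}$ roots at squared distance $\Theta$, all different at one position. Part (ii) shows that no root is closer. ∎

*Corollary 1:* Fix $w\ge2c_*$. Given rational $\mathbf y$ and $T$, consider the problem of deciding whether some $\mathbf x\in\mathcal R_w^N$ has $\|\mathbf x-\mathbf y\|^2\le T$. This problem is in NP. Under ETH it is neither in P nor NP-hard.

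*Proof:* By Lemma 1, an optimal root is a certificate of polynomial length. The reduction above needs only the decision problem, so taking $k=2$ excludes membership in P. If the problem were NP-hard, Theorem 1 would solve 3-SAT in quasi-polynomial time. ∎

## VII. Conclusions

LS regression has a general quantization theorem for sign constraints of fixed span $w$, with alphabets of size $2^{O(\log^wN)}$. For the five-point median with large $w$, the power of the logarithm is optimal up to a constant factor, for every deterministic exact algorithm if ETH holds. LAE regression on the same roots is polynomial. The cause of the difference is that an average over a long block can store a long word, and blocks nested inside it can read that word.

The best power of $\log N$ lies between $\lfloor w/c_*\rfloor$ and $w$ under ETH, and we have not tried to make $c_*$ small. The ordinary median with a contiguous window leads to locally monotonic regression, which has span one and is polynomial. The smallest span at which LS regression ceases to be polynomial remains to be determined.
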